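# Reaching a Bequest Goal under Age-Dependent Mortality and Wealth-Dependent Consumption

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find how to invest in a Black–Scholes market so as to maximize the probability of dying with wealth at least $b$. Bayraktar and Young (2016) solved this problem for an exponential lifetime and constant consumption. We allow any lifetime, independent of the market, whose density is positive and has finite Fisher information, and any Lipschitz consumption rate $c(w)$ with $c(0)\ge 0$. For every $b>0$, we prove that the value function is continuously differentiable between ruin and the safe level, and that it solves the Hamilton–Jacobi–Bellman equation classically there, except at $b$. An optimal feedback strategy exists, and it is unique until wealth reaches $0$ or the safe level.

Bayraktar and Young discovered that, below the goal, the optimal investment does not depend on the goal. We prove that this property characterizes the exponential law within our class of lifetimes. If it holds for a single pair of goals, each satisfying $c(b)\le rb$, then the hazard rate is constant. For log-concave densities, such as Gompertz's, the investment is non-decreasing across such goals.

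**Keywords:** Bequest motive; age-dependent mortality; optimal investment; stochastic control; Fisher information.

## 1. Introduction

We maximize the probability that an investor leaves a bequest of at least $b$, when her hazard rate varies with her age and her consumption varies with her wealth. We assume that her lifetime has a positive density with finite Fisher information, and that her consumption rate is Lipschitz and non-negative at zero wealth. Theorem 4.5 solves this problem for every goal. Theorems 5.1 and 5.2 describe how the optimal strategy depends on the goal, for goals whose interest income covers consumption.

Goal-seeking problems go back to Dubins and Savage (1965). Continuous-time versions include those of Pestien and Sudderth (1985), Karatzas (1997), and Browne (1997, 1999). Bayraktar and Young (2016) solved the bequest problem with constant hazard and consumption rates, and they proposed wealth-dependent consumption as future work. Life insurance and ambiguity were later added to the time-homogeneous problem (Bayraktar et al., 2016; Liang and Young, 2020). Age-dependent mortality appears in Bayraktar et al. (2015), who have no risky asset, and in the numerical study of lifetime ruin by Moore and Young (2006).

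Two recent papers are closest to ours. Campbell et al. (2026) obtain viscosity solutions for a random goal due at an exponential time. Liang et al. (2026) maximize a general discount function of the time at which wealth first reaches a goal, without consumption. They obtain a viscosity solution in general and smooth solutions for a special family of discount functions.

With age-dependent mortality, explicit solutions are not available. Standard regularity theory does not apply either, because the control is unbounded, the diffusion can degenerate, and the running reward is discontinuous. We show instead that the map from the lifetime density to the marginal value of wealth does not increase Hellinger distance. This controls the time derivative of the value function, so the Hamilton–Jacobi–Bellman (HJB) equation can be studied one age at a time.

Section 2 sets out the model and proves a verification lemma. Section 3 proves the Hellinger inequality, and Section 4 combines it with the Legendre transform to solve the problem. Section 5 studies the dependence of the optimal strategy on the goal. Section 6 compares our results with earlier ones, and Section 7 summarizes.

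## 2. The problem and a verification lemma

We first describe the model and its standing assumptions. We then reduce the control problem to a boundary-value problem.

### 2.1 Market, lifetime, and value function

A riskless asset earns interest at the rate $r>0$. The price of a risky asset is a geometric Brownian motion with drift $\mu>r$ and volatility $\sigma>0$. It is driven by a Brownian motion $B$ on a filtered probability space that satisfies the usual conditions. Put $\theta=(\mu-r)/\sigma$ and $m=\theta^2/2$.

The investor consumes at the rate $c(w)$ when her wealth is $w$, and she holds the amount $\pi_s$ in the risky asset at time $s$. A strategy is *admissible* if it is progressively measurable and almost surely locally square integrable. With $g(w)=rw-c(w)$, wealth satisfies
$$dW_s=\big(g(W_s)+(\mu-r)\pi_s\big)\,ds+\sigma\pi_s\,dB_s \tag{2.1}$$
until it reaches $0$, where it is absorbed.

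The time of death $\tau_d$ is independent of the filtration. It has density $f$, survival function $S$, and hazard rate $\lambda=f/S$. We assume the following throughout.

**(C)** The function $c:[0,\infty)\to\mathbf R$ is Lipschitz, and $c(0)\ge0$.

**(F)** The density $f$ is positive and locally absolutely continuous on $[0,\infty)$, and $I(0)<\infty$, where
$$I(t)=\int_t^\infty \frac{f'(s)^2}{f(s)}\,ds .$$

Fix $b>0$, and write $U(w)=\mathbf 1_{\{w\ge b\}}$. Let $\phi(t,w)$ be the supremum, over admissible strategies, of the probability that $W_{\tau_d}\ge b$, given $\tau_d>t$ and $W_t=w$. We mostly work with
$$V(t,w)=S(t)\,\phi(t,w)=\sup_\pi\mathbf E^{t,w}\int_t^\infty f(s)\,U(W_s)\,ds. \tag{2.2}$$

**Remark 2.1.** Because $f'/f=\lambda'/\lambda-\lambda$, assumption (F) holds for Gompertz–Makeham laws, Pareto laws on $[0,\infty)$, and finite mixtures of exponential laws. It excludes bounded lifetimes and jumps in the hazard rate. $\square$

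**Remark 2.2.** The *safe level* is $w_s=\inf\{w\ge b: g(w)\ge0\}$, which may be infinite. If $w\ge w_s$, then $\pi\equiv0$ keeps wealth at or above $w_s$, so $\phi(t,w)=1$. We call the goal *sustainable* if $c(b)\le rb$, that is, if $w_s=b$. Otherwise, $g<0$ on $[b,w_s)$. $\square$

Let $L$ be a Lipschitz constant of $g$, so that $g(w)\le Lw$. For $T>0$, define $\mathbf Q$ on $\mathcal F_T$ by $d\mathbf Q/d\mathbf P=e^{-\theta B_T-mT}$. Under $\mathbf Q$, the drift of wealth is $g(W)$, so $e^{-Ls}W_s$ is a non-negative supermartingale. If $W_0=w$, it follows that
$$\mathbf Q\Big(\max_{s\le T}W_s\ge x\Big)\le \frac{we^{LT}}{x}. \tag{2.3}$$
By the Cauchy–Schwarz inequality, every $E\in\mathcal F_T$ satisfies
$$\mathbf P(E)^2\le e^{2mT}\mathbf Q(E),\qquad \mathbf Q(E)^2\le e^{2mT}\mathbf P(E),\qquad |\mathbf P(E)-\mathbf Q(E)|^2\le e^{2mT}-1. \tag{2.4}$$

### 2.2 Verification lemma

Let $D=[0,\infty)\times(0,w_s)$. The HJB equation for (2.2) is
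$$F_t+gF_w+\max_\pi\Big[(\mu-r)\pi F_w+\tfrac12\sigma^2\pi^2F_{ww}\Big]+fU=0. \tag{2.5}$$
A continuous function $F$ on $[0,\infty)^2$ is a *regular solution* if it has the following three properties.

(a) We have $0\le F(t,w)\le S(t)$, with $F(t,0)=0$ and with $F(t,w)=S(t)$ for $w\ge w_s$.

(b) $F$ is $C^1$ on $D$, with $F_w>0$. On compact subsets of $D$, uniformly in $t$, the function $F_w$ is Lipschitz in $w$ and $F_t$ is $\frac12$-Hölder in $w$.

(c) On $D\setminus\{w=b\}$, the derivative $F_{ww}$ exists, is continuous and negative, and (2.5) holds.

If $b<w_s$, we interpret $F_{ww}(t,b)$ as the limit from the right. Then the risk tolerance $R=-F_w/F_{ww}$ satisfies
$$mR=-g-\frac{F_t+fU}{F_w}\quad\text{on }D. \tag{2.6}$$
Let $\zeta$ denote the time at which wealth leaves $(0,w_s)$.

**Lemma 2.1.** *Let $F$ be a regular solution, and put $\pi^*=(\mu-r)R/\sigma^2$. Then $F=V$, and the following hold for every initial point $(t,w)\in D$.*

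*(i) Equation (2.1) with $\pi_s=\pi^*(s,W_s)$ has a pathwise unique strong solution up to $\zeta$. Extended by $\pi=0$ after $\zeta$, this strategy is admissible and optimal. Every optimal strategy agrees with it almost everywhere before $\zeta$.*

*(ii) The process $M_s=F(s,W_s)+\int_t^s f(u)U(W_u)\,du$, stopped at $\zeta$, is a bounded supermartingale under every admissible strategy. It is a martingale under the optimal one.*

*Proof.* Consider a compact rectangle in $D$. By (b) and (2.6), the coefficient $\sigma\pi^*$ is bounded and bounded away from $0$ there, and
$$|\sigma\pi^*(s,w)-\sigma\pi^*(s,w')|^2\le|\Gamma(w)-\Gamma(w')|,\qquad \Gamma(w)=C\,\big(w+U(w)\big).$$
A scalar equation with bounded measurable coefficients and a diffusion coefficient bounded below by a positive constant has a weak solution (Krylov, 1980, Section 2.6). Pathwise uniqueness holds if the diffusion coefficient also satisfies the displayed inequality for a bounded increasing $\Gamma$ (Le Gall, 1983). The solution is then strong, by the Yamada–Watanabe theorem. Freezing the coefficients outside the rectangle and exhausting $D$, we obtain a unique strong solution on $[t,\zeta)$.

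Under $\mathbf Q$, the process $e^{-Ls}W_s$ is a non-negative local supermartingale on $[t,\zeta\wedge T)$. Hence $W$ has a finite limit at $\zeta\wedge T$. So does its local-martingale part, which gives $\int_t^{\zeta\wedge T}\pi_s^2\,ds<\infty$. The strategy is therefore admissible.

Now take any admissible strategy. The occupation-time formula gives $\int\mathbf 1_{\{W_s=b\}}\pi_s^2\,ds=0$. We may therefore mollify $F$ in $w$, apply Itô's formula, and pass to the limit by dominated convergence. For $s<\zeta$, this yields
$$dM_s=\tfrac12\sigma^2F_{ww}\,\big(\pi_s-\pi^*(s,W_s)\big)^2ds+\sigma\pi_sF_w\,dB_s .$$
Since $M$ is bounded and continuous, localization proves (ii) and gives
$$F(t,w)=\mathbf E M_\zeta+\tfrac12\sigma^2\,\mathbf E\int_t^\zeta|F_{ww}|\,\big(\pi_s-\pi^*(s,W_s)\big)^2ds.$$
By (a),
$$M_\zeta=\int_t^\zeta f(s)U(W_s)\,ds+S(\zeta)\mathbf 1_{\{\zeta<\infty,\ W_\zeta=w_s\}}.$$
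This is at least $\int_t^\infty f(s)U(W_s)\,ds$, with equality if $\pi=0$ after $\zeta$. Thus $F=V$, and the feedback strategy is optimal. Any optimal strategy must satisfy $\pi_s=\pi^*(s,W_s)$ almost everywhere before $\zeta$, so pathwise uniqueness completes the proof. $\square$

It remains to produce a regular solution. We will show that $V$ is one when the underlying space is Wiener space with its Brownian filtration, and we work there until Theorem 4.5. Lemma 2.1 then covers every filtration.

## 3. Dependence of the value function on the lifetime density

Section 3.1 collects basic properties of the value function. Section 3.2 proves the Hellinger inequality and applies it to shifts in age.

### 3.1 Concavity and dynamic programming

For an integrable function $h\ge0$, define
$$v_h(w)=\sup_\pi\mathbf E^{0,w}\int_0^\infty h(s)U(W_s)\,ds.$$
Then $V(t,\cdot)=v_{f(t+\cdot)}$. Replacing $h_1$ by $h_2$ changes the reward of any strategy by at most $\|h_1-h_2\|_1$.

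**Lemma 3.1.** *(i) The function $v_h$ is continuous, non-decreasing, and concave. It satisfies $v_h(0)=0$ and $v_h(w)\to\|h\|_1$ as $w\uparrow w_s$.*

*(ii) $V$ is continuous. If $\rho$ is the minimum of a constant and the exit time of wealth from a bounded interval, then*
$$V(t,w)=\sup_\pi\mathbf E^{0,w}\Big[\int_0^\rho f(t+s)U(W_s)\,ds+V(t+\rho,W_\rho)\Big]. \tag{3.1}$$

*(iii) $V(t,w)<S(t)$ on $D$.*

*Proof.* (i) Let $0\le w_1<w<w_2$, and hold $\pi\equiv n$ until the exit time $\rho_n$ from $(w_1,w_2)$. On the time scale $n^{-2}$, wealth is a Brownian motion with volatility $\sigma$ and drift $O(1/n)$. Hence $\rho_n\to0$ in probability, and the probability of exit at $w_2$ tends to $(w-w_1)/(w_2-w_1)$.

After exit at $w_i$, follow a nearly optimal strategy for $v_h(w_i)$. The delay costs at most $\mathbf E\|h(\rho_n+\cdot)-h\|_1$, which tends to $0$. This proves concavity. A non-negative concave function on $[0,\infty)$ is non-decreasing, and it is continuous on $(0,\infty)$.

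By (2.3) and (2.4), for every $T$,
$$v_h(w)\le\|h\|_1\,e^{mT}\big(we^{LT}/b\big)^{1/2}+\int_T^\infty h,$$
so $v_h(0+)=0$. If $w_s<\infty$, the limit at $w_s$ follows from Remark 2.2. If $w_s=\infty$, take $\pi\equiv0$. Because $g$ has linear growth, the time needed to fall from $w$ to $b$ tends to infinity with $w$.

(ii) Continuity follows from (i) and the continuity of translation in $L^1$. Conditioning at $\rho$ gives the inequality $\le$ in (3.1), because on Wiener space the continuation of an admissible strategy is almost surely admissible (Claisse et al., 2016).

For the reverse inequality, partition the range of $(t+\rho,W_\rho)$ into finitely many small rectangles. On each, continue with a strategy that is nearly optimal at the lower-left corner. For a fixed strategy, the reward is non-decreasing in initial wealth, by pathwise comparison. It is also continuous in the initial age, uniformly over strategies. The loss therefore vanishes with the mesh.

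(iii) Suppose first that $w<b$, and choose $T$ with $we^{LT}<b$. By (2.3) and (2.4), wealth stays below $b$ for a time $T$ with a probability bounded away from $0$, uniformly over strategies. Since $f>0$, the claim follows.

If $b\le w<w_s$, choose $0<w_1<b$ and $w<w_2<w_s$ such that $g\le-\delta<0$ on $[w_1,w_2]$. Let $\rho$ be the minimum of $T=(w_2-w_1)/\delta$ and the exit time from $(w_1,w_2)$. Then
$$\mathbf E_{\mathbf Q}\big[W_\rho-w_1+\delta\rho\big]\le w-w_1.$$
The random variable in brackets is non-negative, and it is at least $w_2-w_1$ unless $W_\rho=w_1$. Hence $\mathbf Q(W_\rho=w_1)\ge(w_2-w)/(w_2-w_1)$. By (2.4), $\mathbf P(W_\rho=w_1)$ is also bounded away from $0$. By the first case, $S-V(\cdot,w_1)$ has a positive minimum on $[t,t+T]$. Now (3.1) proves the claim. $\square$

### 3.2 A Hellinger inequality

Let $p_h$ be the right derivative of $v_h$ on $(0,w_s)$. By Lemma 3.1(i),
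$$\int_0^{w_s}p_h(w)\,dw=\int_0^\infty h(s)\,ds. \tag{3.2}$$
The next proof exchanges two paths when they meet, as in the coupling arguments of Hobson (1998). It then uses the observation of Crandall and Tartar (1980) that a map preserving order and mass is non-expansive.

**Proposition 3.2.** *If $h_1\ge h_2$, then $p_{h_1}\ge p_{h_2}$. For arbitrary integrable $h_1,h_2\ge0$,*
$$\int_0^{w_s}\big(\sqrt{p_{h_1}}-\sqrt{p_{h_2}}\big)^2dw\le\int_0^\infty\big(\sqrt{h_1}-\sqrt{h_2}\big)^2ds. \tag{3.3}$$

*Proof.* Let $h_1\ge h_2$ and $w<w'$. Take any controlled wealth processes $W$ and $W'$ starting from $w$ and $w'$, and let $\rho\le\infty$ be their first meeting time. Exchanging their strategies at $\rho$ gives controlled processes $\tilde W$ from $w$ and $\tilde W'$ from $w'$. Write $J_i$ for the expected reward with weight $h_i$. The rewards after $\rho$ cancel, so
$$J_1(\tilde W')+J_2(\tilde W)-J_1(W)-J_2(W')=\mathbf E\int_0^\rho(h_1-h_2)\big(U(W'_s)-U(W_s)\big)\,ds\ge0.$$
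Taking suprema gives $v_{h_1}(w')+v_{h_2}(w)\ge v_{h_1}(w)+v_{h_2}(w')$. Thus $v_{h_1}-v_{h_2}$ is non-decreasing, which is the first claim.

Now let $h_1,h_2$ be arbitrary, and let $\kappa>0$. Since $p_{\kappa h}=\kappa p_h$, the first claim gives $p_{h_1}\wedge\kappa p_{h_2}\ge p_{h_1\wedge\kappa h_2}$. By (3.2),
$$\int p_{h_1}\wedge\kappa p_{h_2}\,dw\ge\int h_1\wedge\kappa h_2\,ds .$$
Integrate this inequality in $\kappa$, using the identity $4\sqrt{xy}=\int_0^\infty(x\wedge\kappa y)\,\kappa^{-3/2}d\kappa$. We obtain $\int\sqrt{p_{h_1}p_{h_2}}\ge\int\sqrt{h_1h_2}$. Together with (3.2), this is (3.3). $\square$

Write $p(t,\cdot)$ for the right derivative of $V(t,\cdot)$. By Lemma 3.1, $V$ is continuous, and it is concave and strictly increasing in $w$ on $D$. Comparison with difference quotients shows that $p$ is bounded, and bounded away from $0$, on compact subsets of $D$.

**Corollary 3.3.** *$V$ is Lipschitz in $t$. For every $t$ in a set $\Theta\subset(0,\infty)$ of full measure, there is an absolutely continuous function $A(t,\cdot)$ on $(0,w_s)$ such that*
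$$V(t+\varepsilon,w)=V(t,w)-\varepsilon A(t,w)+o(\varepsilon)\quad\text{uniformly in }w, \tag{3.4}$$
$$|A(t,w)|\le\sqrt{I(0)},\qquad\int_0^{w_s}\frac{A_w(t,w)^2}{p(t,w)}\,dw\le I(t). \tag{3.5}$$

*Proof.* The first claim holds because $\int|f'|\le\sqrt{I(0)}$. By (3.3), for $\varepsilon>0$,
$$\big\|\sqrt{p(t+\varepsilon,\cdot)}-\sqrt{p(t,\cdot)}\big\|_{2}\le\varepsilon\,\big\|(\sqrt f)'\big\|_{L^2(t,\infty)}=\tfrac{\varepsilon}{2}\sqrt{I(t)}.$$
A Lipschitz curve in a Hilbert space is differentiable almost everywhere. Let $\Theta$ be the set of ages at which $t\mapsto\sqrt{p(t,\cdot)}$ has a derivative $\xi$ in $L^2$. Then $4\|\xi\|_2^2\le I(t)$, and $t\mapsto p(t,\cdot)$ has derivative $2\xi\sqrt p$ in $L^1$.

Put $A(t,w)=-\int_0^w2\xi\sqrt p$. Then (3.4) follows from $V(t,w)=\int_0^wp$. The bound on $\xi$ and the Cauchy–Schwarz inequality give (3.5). $\square$

## 4. Solution of the problem

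In Section 4.1, we derive an ordinary differential equation in the dual variable at almost every age. In Section 4.2, we extend it to every age and deduce that $V$ is a regular solution.

### 4.1 The dual equation at a fixed age

Because (3.4) is uniform in $w$, the usual viscosity inequalities hold with age frozen.

**Lemma 4.1.** *Let $t\in\Theta$ and $w_0\in(0,w_s)$. Let $\varphi$ be a quadratic polynomial with $\varphi(w_0)=V(t,w_0)$ and $\varphi''<0$, and put $H=g\varphi'-m(\varphi')^2/\varphi''$.*

*(i) If $\varphi\le V(t,\cdot)$ near $w_0$ and $w_0\ne b$, then $H(w_0)+f(t)U(w_0)\le A(t,w_0)$.*

*(ii) If $\varphi\ge V(t,\cdot)$ near $w_0$, then $H(w_0)+f(t)U(w_0)\ge A(t,w_0)$.*

*Proof.* The function $H$ is the maximum over $\pi$ of the drift of $\varphi(W)$. Let $\rho$ be the minimum of $\varepsilon$ and the exit time from a small interval $N$ around $w_0$.

(i) Use the constant strategy that attains this maximum at $w_0$. By (3.1) and (3.4),
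$$\varphi(w_0)\ge\mathbf E\Big[\int_0^\rho f(t+s)U(W_s)\,ds+\varphi(W_\rho)-\rho A(t,W_\rho)\Big]-o(\varepsilon).$$
Apply Itô's formula, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. Since $\rho/\varepsilon\to1$ almost surely and $U$ is constant near $w_0$, the claim follows.

(ii) Suppose the inequality fails. After adding a small multiple of $(w-w_0)^2$ to $\varphi$, we may assume that $\varphi>V(t,\cdot)$ in a punctured neighborhood of $w_0$. By (3.4) and the upper semicontinuity of $U$, we can choose $N$, positive numbers $\varepsilon$ and $\delta$, and a constant $a<A(t,w_0)$ such that
$$V(t+s,w)\le V(t,w)-as,\qquad H(w)+f(t+s)U(w)\le a-\delta$$
for $w\in\bar N$ and $0\le s\le\varepsilon$.

Let $\eta>0$ be the minimum of $\varphi-V(t,\cdot)$ on $\partial N$. By Itô's formula, for every strategy the expectation in (3.1) is at most
$$V(t,w_0)-\delta\,\mathbf E\rho-\eta\,\mathbf P(\rho<\varepsilon)\le V(t,w_0)-\min(\delta\varepsilon,\eta).$$
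This contradicts (3.1). $\square$

Define the Legendre dual, in a logarithmic variable, by
$$\hat V(t,y)=\max_{w\ge0}\big[V(t,w)-e^yw\big]. \tag{4.1}$$

**Proposition 4.2.** *The maximizer $X(t,y)$ in (4.1) is unique and jointly continuous. It is non-increasing in $y$, and it is locally Lipschitz in $y$ on $\mathcal O=\{0<X<w_s\}$. For $t\in\Theta$ and almost every $y$ with $(t,y)\in\mathcal O$,*
$$-mX_y=e^{-y}\big(A(t,X)-f(t)U(X)\big)-g(X). \tag{4.2}$$
*If $t\in\Theta$ and $b<w_s$, then $p(t,\cdot)$ is continuous at $b$.*

*Proof.* Let $t\in\Theta$. The concave function $V(t,\cdot)$ has a second-order Taylor expansion at almost every $w$. Apply Lemma 4.1(i) with $\varphi''=V_{ww}-\varepsilon$, and let $\varepsilon\downarrow0$. We find that, for almost every $w\in(0,w_s)$,
$$V_{ww}<0,\qquad gp+\frac{mp^2}{|V_{ww}|}+fU\le A. \tag{4.3}$$

On each compact rectangle in $D$, it follows that $V_{ww}\le-\delta$ almost everywhere, with $\delta>0$ independent of $t\in\Theta$. The singular part of the second derivative is non-positive, so $V(t,w)+\delta w^2/2$ is concave in $w$ there. By continuity, this holds for every $t$ in the rectangle.

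Thus $V(t,\cdot)$ is locally uniformly concave on $(0,w_s)$, which gives uniqueness of $X$ and the Lipschitz property. Monotonicity follows from concavity. Joint continuity follows from uniqueness and the bound $X\le e^{-y}$.

Now fix $t\in\Theta$ and a point $(t,y)\in\mathcal O$ at which $X_y$ exists. Put $w_0=X(t,y)$, $z=e^y$, and $\hat R=-X_y\ge0$. The graph of $\log p(t,\cdot)$, with its jumps filled in, is the inverse of the graph of $X(t,\cdot)$. Hence, near $w_0$, the polynomial
$$\varphi(w)=V(t,w_0)+z(w-w_0)-\frac{z}{2k}(w-w_0)^2$$
lies above $V(t,\cdot)$ if $k>\hat R$, and below it if $0<k<\hat R$. For this polynomial, $H(w_0)=z(g(w_0)+mk)$. Letting $k\downarrow\hat R$ in Lemma 4.1(ii) gives
$$z\big(g(w_0)+m\hat R\big)+f(t)U(w_0)\ge A(t,w_0). \tag{4.4}$$

Suppose $w_0\ne b$. If $\hat R>0$, Lemma 4.1(i) gives the reverse inequality. If $\hat R=0$, take one-sided limits in (4.3). They give $g(w_0)q+f(t)U(w_0)\le A(t,w_0)$ for both one-sided derivatives $q$ of $V(t,\cdot)$ at $w_0$. Since $z$ lies between these derivatives, the reverse of (4.4) again holds. This proves (4.2) where $X\ne b$.

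Finally, suppose that $b<w_s$ and that $p(t,\cdot)$ jumps at $b$. Then $X(t,\cdot)=b$ on an interval, and at its interior points $\hat R=0$ and $z>p(t,b)$. By (4.4) and the limit from the right in (4.3),
$$g(b)z+f(t)\ge A(t,b)\ge g(b)p(t,b)+f(t).$$
This is impossible, because $g(b)<0$. Hence $p(t,\cdot)$ is continuous at $b$, and $X(t,y)=b$ for only one $y$. $\square$

### 4.2 From the dual equation to the maximum probability

**Proposition 4.3.** *The function $A$ extends continuously to $D$, and $V_t=-A$ on $D$. On compact rectangles in $D$, the functions $A(t,\cdot)$ are bounded in the Sobolev space $H^1$, uniformly in $t$. Moreover, $V$ has property (c) of a regular solution.*

*Proof.* For $t\in\Theta$, the $H^1$ bound follows from (3.5). Given any $t\ge0$, take $t_n\in\Theta$ with $t_n\to t$. By the Arzelà–Ascoli theorem, a subsequence of $A(t_n,\cdot)$ converges locally uniformly to a continuous function $A_*$.

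Let $\mathcal O'=\mathcal O\cap\{X\ne b\}$, a relatively open set, and pass to the limit in the integrated form of (4.2). On the section of $\mathcal O'$ at $t$, the function $X(t,\cdot)$ is then $C^1$ and satisfies (4.2) with $A_*$ in place of $A(t,\cdot)$. Since $X(t,\cdot)$ takes every value in $(0,w_s)$, this determines $A_*$ off $b$, and hence everywhere.

The limit is therefore independent of the sequence, so $A$ extends continuously with the same $H^1$ bounds. The function $V(\cdot,w)$ is Lipschitz with derivative $-A$ almost everywhere, so $V_t=-A$ everywhere. Equation (4.2) now holds throughout $\mathcal O'$. It shows that $\hat R=-X_y$ is continuous there and that $\hat R_y$ is locally square integrable.

We claim that $\hat R>0$ on $\mathcal O'$. By the envelope theorem and (4.2),
$$\hat V_y=-e^yX,\qquad\hat V_t=-A(t,X)=-e^y\big(m\hat R+g(X)\big)-fU(X).$$
Write $\partial_y\,g(X)=-\gamma\hat R$, with $\gamma$ measurable and $|\gamma|\le L$. Since $U(X)$ is locally constant on $\mathcal O'$, equality of the mixed distributional derivatives gives
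$$X_t=m\hat R_y+(m-\gamma)\hat R+g(X).$$
Differentiating in $y$ shows that $\hat R$ is a non-negative weak solution of
$$-\hat R_t=\big(m\hat R_y+(m-\gamma)\hat R\big)_y-\gamma\hat R .$$

In reversed time, this is a uniformly parabolic equation in divergence form with bounded measurable coefficients. Its non-negative weak solutions satisfy Harnack's inequality (Aronson and Serrin, 1967). Specifically, let $(t_0,y_0)\in\mathcal O'$. For each $(t_1,y_1)$ near this point with $t_1>t_0$, there is a constant $C$ such that $\hat R(t_1,y_1)\le C\hat R(t,y_0)$ for all $t>t_0$ close enough to $t_0$.

If $\hat R(t_0,y_0)=0$, let $t\downarrow t_0$ and then $t_1\downarrow t_0$. We find that $\hat R(t_0,\cdot)$ vanishes near $y_0$. Its zero set is thus open and closed in each of the intervals $\{0<X(t_0,\cdot)<b\}$ and $\{b<X(t_0,\cdot)<w_s\}$. The function $X(t_0,\cdot)$ maps these intervals onto $(0,b)$ and $(b,w_s)$, so the zero set is empty.

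Inverting $X(t,\cdot)$ shows that $V(t,\cdot)$ is $C^2$ on $(0,w_s)\setminus\{b\}$, with
$$V_{ww}=-\frac pR,\qquad mR=\frac{A-fU}{p}-g>0. \tag{4.5}$$
Derivatives of concave functions converge wherever the limit function is differentiable, so $p$ is jointly continuous off $b$. Hence so is $V_{ww}$, and (4.5) is equivalent to (2.5). $\square$

It remains to cross the goal when the goal is not sustainable.

**Proposition 4.4.** *If $b<w_s$, then $V_w$ exists and is Lipschitz in $w$ near $b$, uniformly for $t$ in bounded sets.*

*Proof.* Fix $T$. Choose $N=[b-\varepsilon,b+\varepsilon]\subset(0,w_s)$ on which $g\le-\delta<0$. Differentiating (4.5) on either side of $b$ gives, almost everywhere,
$$mR_w=\beta+\frac gR,\qquad\beta=\frac{A_w}{p}+m-g'.$$
The functions $\beta(t,\cdot)$, $t\le T$, are bounded in $L^2(N)$, and
$$m(\log R)_w\le\frac\beta R-\frac\delta{R^2}\le\frac{\beta^2}{4\delta}.$$
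Hence there is $K\ge1$, independent of $t\le T$, such that $R(t,w)\ge R(t,w')/K$ whenever $w<w'$ lie in $N$ on the same side of $b$.

For $t\in\Theta$, Proposition 4.2 and (4.5) give $R(t,b-)>R(t,b+)$. Therefore $R(t,\cdot)\ge R(t,b+\varepsilon)/K^2$ on $N\setminus\{b\}$. The right side has a positive minimum on $[0,T]$, by Proposition 4.3.

It follows that $V(t,w)+Cw^2/2$ is convex on $N$, for one constant $C$ and all $t\in\Theta\cap[0,T]$. By continuity, this holds for all $t\le T$. Since $V(t,\cdot)$ is also concave, it is differentiable inside $N$, with a $C$-Lipschitz derivative. $\square$

These propositions yield our main result.

**Theorem 4.5.** *Assume (C) and (F), and let $b>0$.*

*(i) The function $V=S\phi$ is the unique regular solution of (2.5).*

*(ii) From every $(t,w)\in D$, it is optimal to hold the amount*
$$\pi^*(t,w)=-\frac{\mu-r}{\sigma^2}\,\frac{\phi_w}{\phi_{ww}}=\frac2{\mu-r}\left[c(w)-rw+\frac{\lambda(t)\big(\phi-\mathbf 1_{\{w\ge b\}}\big)-\phi_t}{\phi_w}\right]>0 \tag{4.6}$$
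*in the risky asset until wealth leaves $(0,w_s)$, and nothing afterwards. Up to that time, the wealth equation has a pathwise unique strong solution, and the optimal strategy is unique.*

*(iii) The function $\pi^*$ is continuous on $D\setminus\{w=b\}$. If $c(b)>rb$, then*
$$\pi^*(t,b-)-\pi^*(t,b+)=\frac{2\lambda(t)}{(\mu-r)\,\phi_w(t,b)}.$$

*(iv) For every $t\ge0$, the weak derivative $V_{tw}$ satisfies*
$$\int_0^{w_s}\frac{V_{tw}(t,w)^2}{V_w(t,w)}\,dw\le\int_t^\infty\frac{f'(s)^2}{f(s)}\,ds,$$
*with equality if the lifetime is exponential.*

*Proof.* Property (a) follows from Lemma 3.1 and Remark 2.2, and property (c) follows from Proposition 4.3. By Propositions 4.3 and 4.4, $V_w$ exists throughout $D$ and has the required Lipschitz bound. It is jointly continuous by concavity. The $H^1$ bound on $V_t=-A$ gives the Hölder bound in (b).

Thus $V$ is a regular solution. Lemma 2.1 and (2.6) now give (i)–(iii), for any filtration.

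The inequality in (iv) is (3.5) for $t\in\Theta$. It extends to all $t$ by weak lower semicontinuity on compact wealth intervals. For an exponential lifetime, $V_{tw}=-\lambda V_w$, and both sides equal $\lambda^2S(t)$. $\square$

## 5. Properties of the optimal strategy

We now compare two goals $b_1<b_2$. Write $V^i$ and $\pi^i$ for the value function and optimal feedback with goal $b_i$.

Let $\mathcal T$ be the set of passage times from $b_1$ to $b_2$ under admissible strategies, with the value $\infty$ if $b_2$ is never reached. If $b_2$ is sustainable, then, with $S(\infty)=0$,
$$V^2(t,b_1)=\max_{\tau\in\mathcal T}\mathbf E\,S(t+\tau). \tag{5.1}$$
The maximum is attained, by Theorem 4.5.

### 5.1 Independence of the goal

Independence of the goal leads to a nonlinear form of the integrated Cauchy functional equation of Lau and Rao (1982). Our use of exchangeability follows a known approach to the linear equation; see Alzaid et al. (1987).

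**Theorem 5.1.** *Assume (C) and (F).*

*(i) If the lifetime is exponential, then $\pi^1=\pi^2$ on $[0,\infty)\times(0,b_1)$ for all $b_1<b_2$.*

*(ii) If $\pi^1=\pi^2$ on $[0,\infty)\times(0,b_1)$ for one pair of sustainable goals $b_1<b_2$, then the lifetime is exponential.*

*Proof.* (i) Here $V^i(t,w)=e^{-\lambda t}\phi^i(w)$. Let $\tau$ be the hitting time of $b_1$ from $w<b_1$. By Lemma 2.1(ii),
$$\phi^i(w)=\phi^i(b_1)\sup_\pi\mathbf E^{0,w}e^{-\lambda\tau}.$$
Thus $\phi^1$ and $\phi^2$ are proportional on $(0,b_1)$, and (4.6) gives the claim.

(ii) *Step 1: a functional equation.* The functions $V^1$ and $V^2$ have the same risk tolerance $R$ on $(0,b_1)$, and both vanish at $0$. Hence $V^2=\kappa(t)V^1$ for $w\le b_1$. Both satisfy $V_t=-(g+mR)V_w$ on $(0,b_1)$, so $\kappa$ is a positive constant. Since $V^1(t,b_1)=S(t)$, equation (5.1) becomes
$$\max_{\tau\in\mathcal T}\mathbf E\,S(t+\tau)=\kappa S(t),\qquad t\ge0. \tag{5.2}$$

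*Step 2: an exponential solution.* For $\ell>0$, put $\Lambda(\ell)=\max_{\tau\in\mathcal T}\mathbf Ee^{-\ell\tau}$. This function is convex, and hence continuous. If $\tau$ attains (5.2) at $t=0$, then
$$\Lambda(0+)\ge\mathbf P(\tau<\infty)>\mathbf E\,S(\tau)=\kappa.$$
On the other hand, (2.3) and (2.4) give, for every $T>0$,
$$\Lambda(\ell)\le e^{LT}b_1/b_2+(e^{2mT}-1)^{1/2}+e^{-\ell T}.$$
Thus $\Lambda(\infty)\le b_1/b_2$. Strict concavity gives $\kappa=V^2(0,b_1)>b_1/b_2$. We may therefore fix $\ell>0$ with $\Lambda(\ell)=\kappa$.

Let $\tau^0$ be the passage time under the optimal strategy for the constant hazard rate $\ell$. Then
$$\nu(ds)=\kappa^{-1}e^{-\ell s}\,\mathbf P(\tau^0\in ds)$$
is a probability measure on $(0,\infty)$ with finite mean.

This measure is not concentrated on any lattice $d\,\mathbf Z$. Indeed, optimal wealth is here a time-homogeneous diffusion with continuous coefficients and positive volatility on $(0,b_2)$. By the strong Markov property, $\tau^0$ has the law of an independent sum $\tau'+\tau''$, where $\tau'$ is the passage time to a point of $(b_1,b_2)$. By Girsanov's theorem and a time change, $\mathbf P(0<\tau'<\varepsilon)>0$ for every $\varepsilon>0$. The finite part of the law of $\tau'$ is therefore not concentrated on a translate of $d\,\mathbf Z$, which proves the assertion.

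*Step 3: behavior at infinity.* Put $u(t)=e^{\ell t}S(t)$. By (5.2),
$$u(t)\ge\int u(t+s)\,\nu(ds).$$
Let $T_n$ be the random walk that starts at $t$ and has increments of law $\nu$. Then $u(T_n)$ is a positive supermartingale. By the Hewitt–Savage zero–one law, its almost sure limit is a constant $\xi$. By Fatou's lemma, $\xi\le u(t)$.

We claim that $\limsup_{s\to\infty}u(s)\le\xi$. Otherwise, $u(t_k)\ge\xi'>\xi$ along some sequence $t_k\to\infty$. Choose $\varepsilon>0$ with $e^{-\ell\varepsilon}\xi'>\xi$. Since $S$ decreases, $u\ge e^{-\ell\varepsilon}\xi'$ on $N_k=[t_k-\varepsilon,t_k]$.

By Blackwell's renewal theorem (Feller, 1971, Section XI.1), the expected number of visits to $N_k$ tends to $\varepsilon/\int s\,\nu(ds)>0$. Given at least one visit, the expected number of visits is bounded uniformly in $k$. The probability of a visit is thus bounded away from $0$ for large $k$. With positive probability, the walk then visits infinitely many of the $N_k$. This contradicts $u(T_n)\to\xi$.

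Since $t$ was arbitrary, $u(t)\ge\limsup_{s\to\infty}u(s)$ for every $t$. Hence $u$ converges at infinity to its infimum.

*Step 4: conclusion.* If $u$ were not constant, it would have a last point of global maximum, $t_0$. Let $\tau$ attain (5.2) at $t_0$. Since $\tau>0$ almost surely and $\mathbf P(\tau<\infty)>0$,
$$\kappa u(t_0)=\mathbf E\big[e^{-\ell\tau}u(t_0+\tau);\ \tau<\infty\big]<u(t_0)\,\mathbf Ee^{-\ell\tau}\le\kappa u(t_0).$$
This is a contradiction. Thus $u\equiv u(0)=1$, and $S(t)=e^{-\ell t}$. $\square$

**Remark 5.1.** For constant consumption, every goal $b\ge c/r$ is sustainable. Within the class (F), the strategy below the goal is then independent of the goal if and only if the hazard rate is constant. $\square$

### 5.2 Monotonicity in the goal

Call a function $G$ *quasi-convex* if $G(x_2)\le\max\big(G(x_1),G(x_3)\big)$ whenever $x_1\le x_2\le x_3$. We transfer this property from age to wealth by a non-crossing argument in the spirit of Karlin and McGregor (1959).

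**Theorem 5.2.** *Assume (C) and (F), and suppose that $f$ is log-concave. If $b_1<b_2$ are sustainable, then $\pi^1\le\pi^2$ on $[0,\infty)\times(0,b_1)$. The inequality is strict somewhere unless the lifetime is exponential.*

*Proof.* Fix $\kappa>0$. Put $\Delta=V^2-\kappa V^1$ and $G(t)=\Delta(t,b_1)$, with $G(\infty)=0$. For $\tau\in\mathcal T$, with the convention $f(\infty)=0$,
$$\frac d{dt}\big[\mathbf E\,S(t+\tau)-\kappa S(t)\big]=f(t)\left[\kappa-\mathbf E\,\frac{f(t+\tau)}{f(t)}\right].$$
By log-concavity, the bracket on the right is non-decreasing in $t$. The function being differentiated is therefore quasi-convex. By (5.1), $G$ is a supremum of such functions, so it is quasi-convex on $[0,\infty]$.

We claim that $\Delta(t,\cdot)$ is quasi-convex on $(0,b_1)$ for each $t$. Otherwise, there are $w_1<w_2<w_3$ and a number $\alpha$ such that
$$\Delta(t,w_2)>\alpha>\max\big(\Delta(t,w_1),\Delta(t,w_3)\big).$$
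Stop wealth when it leaves $(0,b_1)$. By Lemma 2.1(ii), $\Delta(s,W_s)$ is a bounded submartingale under $\pi^2$ and a bounded supermartingale under $\pi^1$. Its terminal value is $G$ evaluated at the hitting time of $b_1$. This includes the case in which $b_1$ is never reached, because $\Delta(s,0)=0$ and $\Delta(s,\cdot)\to0$ uniformly as $s\to\infty$.

Apply optional stopping at the first time $\Delta(s,W_s)=\alpha$. Under $\pi^2$, with positive probability, the path from $w_2$ keeps $\Delta>\alpha$ throughout, including its terminal value. Under $\pi^1$, the same holds for the paths from $w_1$ and $w_3$, with $\Delta<\alpha$. Choose one such path from each $w_j$, and let $t_j\le\infty$ be its hitting time of $b_1$.

The middle path cannot meet either of the others inside $(0,b_1)$. By continuity of the paths, $t_3\le t_2\le t_1$. But $G(t_2)>\alpha>\max\big(G(t_1),G(t_3)\big)$, which contradicts the quasi-convexity of $G$. This proves the claim.

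Suppose now that $\pi^1>\pi^2$ at some $(t,w)$ with $0<w<b_1$. By (4.6), the ratio $V^2_w/V^1_w$ has a negative $w$-derivative there. Take $\kappa$ equal to the value of this ratio at $(t,w)$. Then $\Delta(t,\cdot)$ has a strict local maximum at $w$, contrary to the claim.

The last assertion of the theorem follows from Theorem 5.1(ii). $\square$

**Remark 5.2.** The Gompertz hazard rate $\lambda(t)=\lambda_0e^{\beta t}$, with $\beta>0$, gives $(\log f)''=-\beta\lambda<0$. Suppose such an investor raises one sustainable goal to another. Below the old goal, she never holds less of the risky asset, and at some ages and wealth levels she holds strictly more. $\square$

## 6. Relationship with the work of Bayraktar and Young (2016) and Liang et al. (2026)

When $c$ and $\lambda$ are constant, Theorems 3.1, 4.3, and 5.3 of Bayraktar and Young (2016) give the solution in our Theorem 4.5 explicitly or through its dual. Equation (4.2) then reduces to the linear equations in their free-boundary problems, and we take the use of the dual from them. Theorem 4.5(iii) extends their Proposition 5.5. Theorem 5.1(i) extends their independence result to wealth-dependent consumption. Theorem 5.1(ii) is a converse to their Proposition 4.4, under the same condition $c\le rb_1$.

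For a sustainable goal, our problem is to maximize $\mathbf E\,S(\tau)$ over hitting times $\tau$ of $b$. With $c\equiv0$, and apart from the definition of admissibility, this is the constant-coefficient, infinite-horizon problem of Liang et al. (2026), with discount function $S$. Their verification theorem assumes smoothness. At zero interest, they generate smooth value functions, together with the corresponding discount functions, from solutions of the backward heat equation, following Musiela and Zariphopoulou (2010). Our equation for $\hat R$ is a relative of that transformation.

Theorem 4.5 instead starts from a prescribed lifetime and proves interior regularity and the existence of an optimal strategy. It also covers goals that can be lost after they are reached. We do not treat the stochastic factors of Liang et al. (2026), or the portfolio constraints and competing goals of Campbell et al. (2026).

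## 7. Summary and open problems

For Lipschitz consumption with $c(0)\ge0$, and for a positive lifetime density with finite Fisher information, we have proved the following.

- For every goal, the value function is the unique regular solution of the HJB equation.
- An optimal feedback strategy exists, and it is unique until wealth reaches $0$ or the safe level.
- The Fisher information of the marginal value of wealth, as a function of age, is at most that of the lifetime density.
- Two sustainable goals yield the same strategy below the smaller goal, at all ages, if and only if the lifetime is exponential.
- For log-concave densities, the larger of two sustainable goals calls for at least as much investment below the smaller goal.

We have not proved Theorem 5.1(ii) or Theorem 5.2 for goals with $c(b)>rb$, because our proofs use the passage-time representation (5.1). Those extensions remain open. So does the case of age-dependent consumption, for which a shift in age changes the wealth dynamics as well as the density.
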